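# The Limits of Extended Approximation Guarantees: Sharp Rates for the Learning Tasks of a Regular Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Durvasula (2022) gave conditions on a data-generating process $L=T(X,R)$ under which every bounded derived task $x\mapsto \mathrm E[f(L)\mid X=x]$ is continuous, and asked for Lipschitz guarantees. We determine how hard these tasks can be under the Lipschitz form of his discrete-regularity condition on $[0,1]^d$, $d\ge2$. For every nonincreasing sequence with $\sum\epsilon_m^d<\infty$, we construct one process whose tasks cannot be uniformly approximated to better than order $\epsilon_m$ by $m$ shared features. We prove that no such process exists when the series diverges. We obtain the corresponding criterion in every $L^q$ and for minimax learning curves. In particular, the tasks of any one such process can be approximated and learned strictly faster than the class of Lipschitz functions. Finally, we show that the worst-case approximation error for regular stable matching markets of size $N$ has order $\min\{m^{-1/d},\sqrt N\,m^{-1/2-1/(2d)}\}$.

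## 1 Introduction

Universal approximation theorems apply to continuous targets. Durvasula (2022) explained why learning tasks tend to be continuous. Write the data as $L=T(X,R)$, with noise $R$ independent of the input $X$. If a small change in $x$ rarely changes $T(x,R)$, then $x\mapsto \mathrm E[f(L)\mid X=x]$ is continuous for every bounded measurable $f$.

That guarantee carries no rate. Its natural strengthening asks that the probability of a change be $O(|x-y|)$. All tasks are then Lipschitz, so on $[0,1]^d$ they can be approximated to error $O(m^{-1/d})$ with $m$ features and learned with squared error $O(n^{-2/(d+2)})$ from $n$ samples. Both rates are optimal for Lipschitz functions (Pinkus, 1985; Stone, 1982). We ask how far they can be improved for the tasks of a single process.

Two examples show what is at issue. Let $L_1=X+U$, where $X\in[0,1]$ and $U$ is uniform on $[0,1]$. Given a $1$-Lipschitz function $g$, set $f(t)=g'(t-1)$ on $[1,2]$ and $f=0$ elsewhere. The derived task is $g-g(0)$, so this one process is as hard as the whole Lipschitz class. Now let $L_2=X+U$, where $X\in[0,1]^2$ and $U$ is uniform on the square. Its tasks have a bounded mixed derivative $\partial_1\partial_2$, and form a much smaller class.

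One might expect a better choice of $T$ to recover the Lipschitz rates in the plane. We prove that none does, and find exactly how close a process can come. For $d\ge2$, a nonincreasing sequence is a lower bound for some process, up to a constant factor, precisely under the following conditions.

| Quantity | Condition on the lower bound |
|---|---|
| Uniform error $\epsilon_m$ with $m$ features | $\sum_m\epsilon_m^d<\infty$ |
| $L^q$ error $\epsilon_m$ with $m$ features | $\sum_m (m^{1/d}\epsilon_m)^r/m<\infty$, where $\frac1r=\min\{1,\frac1d+\frac1q\}$ |
| Minimax risk $\rho_n$ with $n$ samples | $\sum_n n^{-d/(d+2)}\rho_n<\infty$ |

For example, a process can force risk of order $n^{-2/(d+2)}(\log n)^{-b}$ at all large $n$ if and only if $b>1$.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 decomposes the tasks of a process into pieces supported on cubes. Section 5 proves the criteria above. Section 6 returns to the first example and treats stable matching.

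## 2 Preliminaries

Let $K=[0,1]^d$, with $d\ge2$ unless stated otherwise. Distances $|x-y|$ are in the maximum norm, $|A|$ is Lebesgue measure, and $\ell(Q)$ is the side of a cube $Q$. Constants in $\lesssim$ depend only on $d$ and $q$.

A process is a random variable $L=T(X,R)$ in a standard Borel space $\Theta$, with $T$ measurable and $R$ independent of $X\in K$. Let $P_x$ be the law of $T(x,R)$. The *derived tasks* are
$$\mathcal T(L)=\Big\{g_f:x\mapsto\int f\,dP_x\ \Big|\ f:\Theta\to[-1,1]\text{ measurable}\Big\}.$$

**Definition 1 (Regular Process).** A process is *$\Lambda$-regular* if
$$\Pr[T(x,R)\ne T(y,R)]\le\Lambda|x-y|\qquad(x,y\in K).$$
It is *regular* if this holds for some $\Lambda>0$.

In variation norm this gives $\|P_x-P_y\|\le2\Lambda|x-y|$. Our upper bounds use only this consequence, so they apply to every Markov kernel that is Lipschitz in total variation.

**Definition 2 (Kolmogorov Width).** For $Z\subset L^q(K)$, let
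$$w_m(Z)_q=\inf_{\dim V\le m}\ \sup_{g\in Z}\ \inf_{v\in V}\|g-v\|_q,$$
where $V$ ranges over linear subspaces. We write $w_m(L)_q$ for $w_m(\mathcal T(L))_q$.

This is the error of the best $m$ shared features when each task has its own linear output layer. For a regular process the features may be taken continuous, by density if $q<\infty$ and by local averaging if $q=\infty$. By universal approximation they may then be neural networks, with no change in the infimum.

For $1\le q\le\infty$ and a nonnegative sequence $\epsilon$, put
$$\frac1r=\min\Big\{1,\frac1d+\frac1q\Big\},\qquad S_q(\epsilon)=\sum_{m\ge1}\frac{(m^{1/d}\epsilon_m)^r}{m}.$$

We use the inequality of Carl and Pajor (1988) in its dual form.

**Theorem 3 (Carl–Pajor).** There is an absolute constant $C$ with the following property. Let $u$ be a linear map of norm at most $1$ from a Hilbert space to $\ell_\infty^M$, and let $k\ge0$ be an integer. Some subspace of $\ell_\infty^M$ of dimension at most $k$ approximates the image of the unit ball to within
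$$C\sqrt{\frac{\log(2+M/(k+1))}{k+1}}.$$

## 3 Related Work

The closest results concern embeddings of transportation cost spaces into $L^1$. The map $x\mapsto P_x$ extends linearly to the transportation cost space of $K$, with adjoint $f\mapsto g_f$. The extension is an isomorphic embedding exactly when $\mathcal T(L)$ contains a ball of Lipschitz functions modulo constants. Kislyakov (1975) ruled this out for $d\ge2$. Naor and Schechtman (2007) proved a distortion bound of order $\sqrt{\log n}$ on the $n\times n$ grid. The sharp order $\log n$ is due to Gartland and Ostrovskii (2026). Gartland, Ostrovskii, Rabani and Young (2026) found the sharp dependence on the dimension.

These theorems say that the task class misses some Lipschitz functions. A class can miss some Lipschitz functions and still have the widths of the Lipschitz ball. We bound the widths of the whole task class and show that the bound is exact. The counterpart of the logarithmic distortion bound, for fixed $d$, follows from our case $q=1$ (Corollary 14). As in those works, the gain comes from isoperimetry.

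Several of our tools are known. Writing an $L^1$ metric as a sum of cuts is standard. The selection of cubes in Section 4 is the dyadic form of Gustin's boxing inequality, as used by Spector, Stockdale and Stolyarov (2025) to decompose functions of bounded variation. The maximal function argument in Appendix C is a standard device from Hardy space theory (Strömberg and Torchinsky, 1989), and the sequence $u_t$ in Proposition 7 is a frequency envelope in the sense of Tao (2001). The layered construction in Proposition 11 resembles the grid embedding of Indyk and Thaper (2003).

The exponent $\frac12+\frac1{2d}$ is familiar from shallow networks (Makovoz, 1996) and convex hulls in Hilbert space (Carl, Kyrezi and Pajor, 1999). Estimates of that type apply when all the $P_x$ lie below one finite measure, and the upper bound in Theorem 15 is one of them. A regular process need not admit such a measure. The main work is to find local substitutes and combine them across scales without loss.

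## 4 A Decomposition for Data-Generating Processes

Fix an integer $J\ge1$, and call the dyadic cubes of side $2^{-J}$ *cells*. Through the proof of Proposition 7, all dyadic cubes have side at least $2^{-J}$ and their boundaries are ignored. No constant will depend on $J$.

Given a finite list $\mathcal A$ of unions of cells, weights $\omega_A\ge0$ and a dyadic cube $Q$, define
$$Z(\mathcal A,Q)=\Big\{\sum_{A\in\mathcal A}t_A\omega_A\mathbf 1_{A\cap Q}: |t_A|\le1\Big\}.$$

**Lemma 4.** Let $L$ be $\Lambda$-regular. There is a weighted list $\mathcal A$ such that
$$\sum_A\omega_A|\mathbf 1_A(z)-\mathbf 1_A(z')|\le2|z-z'| \tag{1}$$
for all cell centers $z,z'$, and such that $Z=Z(\mathcal A,K)$ satisfies
$$w_m(L)_q\le\Lambda\big(w_m(Z)_q+2^{-J}\big). \tag{2}$$
If $P_x\le\nu$ for all $x$ and a finite measure $\nu$, we may also require $\sum_A\omega_A\le\nu(\Theta)/\Lambda$.

The proof is in Appendix A.

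Let $\operatorname{per}(A,Q)$ be $2^{-J(d-1)}$ times the number of pairs of face-adjacent cells in $Q$ with exactly one member in $A$. If $a=|A\cap Q|/|Q|$, then
$$\int_Q|\mathbf 1_A-a|=2a(1-a)|Q|\le\ell(Q)\operatorname{per}(A,Q). \tag{3}$$
Indeed, $2a(1-a)$ is the probability that $A$ separates two independent uniform points of $Q$. Pass from one point to the other a coordinate at a time. Each step stays in a uniformly distributed row of cells, and can change membership only if that row contains a separated pair. A union bound gives probability at most $\operatorname{per}(A,Q)/\ell(Q)^{d-1}$.

The total weight $\sum_A\omega_A$ may tend to infinity with $J$. The next theorem splits $Z$ into pieces whose weights are controlled.

**Theorem 5.** After some sets in $\mathcal A$ are replaced by their complements, there are sublists $\mathcal A_Q$ and numbers $\beta_Q\in[0,1]$, indexed by dyadic cubes, such that
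$$Z\subset\mathbb R\mathbf 1+\sum_QZ(\mathcal A_Q,Q),\qquad \sum_Q\beta_Q|Q|\le1,$$
and
$$\sum_{A\in\mathcal A_Q}\omega_A\operatorname{per}(A,Q)=2d\beta_Q|Q|,\qquad \mu_Q:=\sum_{A\in\mathcal A_Q}\omega_A\lesssim\ell(Q)\beta_Q. \tag{4}$$

**Proof.** Complement each set of volume greater than $1/2$. This preserves (1), and preserves $Z$ modulo constants.

For each $A$, let $\mathcal C(A)$ consist of the maximal dyadic cubes in which $A$ has density at least $2^{-d-1}$. These cubes are disjoint and cover $A$. The density in each is at most $1/2$, because either the cube is $K$ or its parent has density below $2^{-d-1}$. By (3),
$$\operatorname{per}(A,Q)\ge2^{-d-1}\ell(Q)^{d-1}\qquad(Q\in\mathcal C(A)). \tag{5}$$

Set $\mathcal A_Q=\{A:Q\in\mathcal C(A)\}$. The inclusion follows from $\mathbf 1_A=\sum_{Q\in\mathcal C(A)}\mathbf 1_{A\cap Q}$. Define $\beta_Q$ by the equality in (4). Then (5) gives the bound on $\mu_Q$.

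A cube $Q$ contains at most $d2^{Jd}|Q|$ adjacent pairs of cells. Summing (1) over them gives
$$\sum_{A\in\mathcal A}\omega_A\operatorname{per}(A,Q)\le2d|Q|.$$
Thus $\beta_Q\le1$. Since the cubes of $\mathcal C(A)$ are disjoint, we also have
$$2d\sum_Q\beta_Q|Q|\le\sum_A\omega_A\operatorname{per}(A,K)\le2d.\qquad\square$$

We next approximate a single piece. On a cube $Q$, let $E_j$ denote averaging over its $2^{jd}$ congruent dyadic subcubes, and let $\Delta_j=E_j-E_{j-1}$. Below the scale of cells, $\Delta_j\mathbf 1_A=0$.

**Lemma 6.** Let $\mathcal B$ be a weighted list satisfying (1), with total weight $\mu$. On $Q$, put $\sigma_j^2=\sum_{A\in\mathcal B}\omega_A(\Delta_j\mathbf 1_A)^2$ for $j\ge1$. Then
$$\sigma_j^2\le\min\{\mu,\,2^{2-j}\ell(Q)\},\qquad \int_Q\sigma_j^2\le2^{1-j}\ell(Q)\sum_{A\in\mathcal B}\omega_A\operatorname{per}(A,Q). \tag{6}$$
For each integer $k\ge0$, there is a space $V$ of functions supported on $Q$, of dimension at most $3\cdot2^{kd}$, such that every $g\in Z(\mathcal B,Q)$ has an approximant $v\in V$ with
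$$|g-v|\lesssim\sqrt\mu\,2^{-kd/2}\sum_{j>k}(j-k)^2\sigma_j\quad\text{pointwise on }Q. \tag{7}$$

The proof is in Appendix B.

## 5 Approximation and Learning Rates

We first bound the widths of every regular process, and then construct processes that meet the bound.

**Proposition 7.** If $L$ is $\Lambda$-regular and $1\le q\le\infty$, then $S_q\big((w_m(L)_q)_m\big)\lesssim\Lambda^r$.

**Proof.** We have $r=1$ for all $q\le d/(d-1)$. By monotonicity of the norms, we may therefore assume $q\ge d/(d-1)$, so that $1/r=1/d+1/q$. It suffices to prove $S_q((w_m(Z)_q)_m)\lesssim1$. Indeed, we can then apply (2) and let $J\to\infty$ in each finite partial sum.

*One cube.* Write $\|F\|_{s,Q}$ for the $L^s$ norm under the uniform probability measure on $Q$. Set
$$(\gamma,\eta)=\begin{cases}(1,\ 1/(2q))&q<\infty,\\(3/4,\ 1/4)&q=\infty,\end{cases}\qquad H_Q=\ell(Q)\beta_Q^\gamma .$$
Apply Lemma 6 to $\mathcal A_Q$. If $q<\infty$, then (4) and (6) give
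$$\|\sigma_j\|_{2q,Q}^{2q}\le\mu_Q^{q-1}\|\sigma_j^2\|_{1,Q}\lesssim(\ell(Q)\beta_Q)^q2^{-j}.$$
If $q=\infty$, the geometric mean of the two pointwise bounds in (6) gives $\sigma_j^2\lesssim\ell(Q)\beta_Q^{1/2}2^{-j/2}$. In both cases,
$$\sqrt{\mu_Q}\,\|\sigma_j\|_{2q,Q}\lesssim H_Q2^{-\eta j}.$$
By (7), $3\cdot2^{kd}$ features approximate $Z(\mathcal A_Q,Q)$ with an error $e_Q$, supported on $Q$, that satisfies
$$\|e_Q\|_{2q,Q}\lesssim H_Q2^{-k(d/2+\eta)}\le H_Q2^{-k(1+\eta)}. \tag{8}$$
The last step uses $d\ge2$. With no features, the error is at most $\mu_Q\lesssim H_Q$.

*One group of cubes.* Cubes with $\beta_Q=0$ contribute nothing. For $i\ge0$, define
$$\mathcal G_i=\{Q:2^{-(i+1)d}<\beta_Q|Q|\le2^{-id}\},\qquad v_i=2^{-id}\,\#\mathcal G_i .$$
Theorem 5 gives $\sum_iv_i\le2^d$. The cubes of a group may be nested, but their errors still add well.

**Lemma 8.** Suppose $e_Q$ is supported on $Q$ and $\|e_Q\|_{2q,Q}\le H_Q$ for each $Q\in\mathcal G_i$. Then
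$$\Big\|\sum_{Q\in\mathcal G_i}e_Q\Big\|_q\lesssim2^{-i}v_i^{1/q},$$
where $v_i^{1/\infty}=1$.

The proof is in Appendix C.

*All groups.* Define $\delta>0$ by $2\delta=\eta/(2+\eta)$, so that $(1+\eta)(1-2\delta)=1+2\delta$. For integers $t\ge0$, let
$$u_t=2^{-\delta t}+\sum_iv_i2^{-\delta|t-i|}.$$
Then
$$\sum_tu_t\lesssim1,\qquad v_i\le2^{\delta|t-i|}u_t,\qquad 2^{-\delta}\le u_{t+1}/u_t\le2^\delta .$$

Fix $t$. For $Q\in\mathcal G_i$ with $i\le t$, use (8) with $k=\lceil(1-2\delta)(t-i)\rceil$. Give the other cubes no features. Including the constant function, the number of features is at most
$$1+C\,2^{td}\sum_{i\le t}v_i2^{-2\delta d(t-i)}\le M_t:=C_02^{td}u_t,$$
for suitable constants $C,C_0$. By Lemma 8, the total error is at most a constant times
$$\sum_{i\le t}2^{-i}v_i^{1/q}2^{-(1+2\delta)(t-i)}+\sum_{i>t}2^{-i}v_i^{1/q}
\le2^{-t}\sum_iv_i^{1/q}2^{-2\delta|t-i|}\lesssim2^{-t}u_t^{1/q}.$$

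We have $1\le M_0\lesssim1$ and $2\le M_{t+1}/M_t\le2^{d+1}$. Hence, for $M_t\le m<M_{t+1}$,
$$\big(m^{1/d}w_m(Z)_q\big)^r\lesssim\big(u_t^{1/d+1/q}\big)^r=u_t,$$
and the sum of $1/m$ over this range is bounded. For $1\le m<M_0$, approximation by constants and (1) give $w_m(Z)_q\le1$. Summing over $t$ completes the proof. $\square$

We turn to the lower bounds. For a cube $Q$, let $\phi_Q(x)=\operatorname{dist}(x,\mathbb R^d\setminus Q)$.

**Definition 9 (Tent Process).** Let $\mathcal Q$ be a countable family of closed cubes in $K$ with disjoint interiors. Let $R=(U,\xi)$, where $U$ is uniform on $[0,1]$ and $\xi$ is an independent fair sign. The *tent process* outputs the label $Q\in\mathcal Q$ if $U<\phi_Q(x)$, and outputs $\xi$ if there is no such $Q$.

This process is $1$-regular. If $x,y$ lie in a common cube $Q$, the outputs differ with probability $|\phi_Q(x)-\phi_Q(y)|\le|x-y|$. Otherwise every tent has height at most $|x-y|$ at both points, and both outputs equal $\xi$ when $U\ge|x-y|$.

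Taking $f(Q)=t_Q\in[-1,1]$ and $f(\xi)=\xi$ gives the task $\sum_Qt_Q\phi_Q$.

Any countable collection of dyadic cube sizes with total volume at most $1$ can be realized in $K$. Place the cubes in decreasing order of size. At each step the unused region is a nonempty union of dyadic cubes of the current size.

**Lemma 10.** Let $\psi_1,\dots,\psi_M\ge0$ be supported on $M$ cubes of side $\ell$ with disjoint interiors, and suppose $\int\psi_i\ge a\ell^d$. If $Z$ contains all sums $\sum\pm\psi_i$, then
$$w_m(Z)_q\ge\frac a2(M\ell^d)^{1/q}\qquad(m\le M/2).$$

This is the classical estimate for the widths of a cube. Appendix D gives a proof.

**Proposition 11.** Let $\epsilon$ be nonnegative and nonincreasing, with $S_q(\epsilon)\le1$. There is a $1$-regular process with $w_m(L)_q\gtrsim\epsilon_m$ for every $m\ge1$.

**Proof.** Suppose first that $q\ge d/(d-1)$. Put $a_k=2^{k/d}\epsilon_{2^k}$ for $k\ge0$. Monotonicity gives $\sum a_k^r\le C_1$ for a constant $C_1$.

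For each $k$ with $a_k>0$, take $N_k=2^{k+2}$ cubes whose side $\ell_k$ is the largest power of two with $N_k\ell_k^d\le a_k^r/C_1$. Their total volume is at most $1$. Let $L$ be their tent process. Since $\int\phi_Q\gtrsim\ell(Q)^{d+1}$, Lemma 10 gives, for $2^k\le m<2^{k+1}$,
$$w_m(L)_q\gtrsim\ell_k(N_k\ell_k^d)^{1/q}=N_k^{-1/d}(N_k\ell_k^d)^{1/r}\gtrsim2^{-k/d}a_k\ge\epsilon_m .$$
If $a_k=0$, then $\epsilon_m=0$ in this range.

Now suppose that $q<d/(d-1)$, so $r=1$. Put $a_k=2^k\epsilon_{2^{kd}}$. Again $\sum a_k\le C_1$. With probability $a_k/C_1$, run the tent process of all dyadic cubes of side $2^{-k-2}$. With the remaining probability, output $\xi$. This mixture is $1$-regular, and its tasks include all sums $(a_k/C_1)\sum\pm\phi_Q$ over those cubes. For $2^{kd}\le m<2^{(k+1)d}$, Lemma 10 gives $w_m(L)_q\gtrsim a_k2^{-k}\ge\epsilon_m$. $\square$

Propositions 7 and 11 together give the main result.

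**Theorem 12.** Let $d\ge2$ and $1\le q\le\infty$, and let $\epsilon$ be nonnegative and nonincreasing. The following are equivalent.

1. There are a regular process $L$ and $c>0$ with $w_m(L)_q\ge c\epsilon_m$ for all $m\ge1$.
2. $S_q(\epsilon)<\infty$.

For $q=\infty$, the second condition reads $\sum\epsilon_m^d<\infty$.

Since widths are nonincreasing, every regular process has $w_m(L)_q=o(m^{-1/d})$.

The uniform lower bound also holds for nonlinear models. When $q=\infty$, the tasks in Proposition 11 take every sign pattern, with magnitude $\ell_k/2\gtrsim\epsilon_m$, at more than $m$ cube centers. Thus any family of networks whose signs have VC dimension at most $m$ has uniform error $\gtrsim\epsilon_m$ on some task.

We now pass to learning. Let $X$ be uniform on $K$. The learner knows the process but not $f$, and observes $n$ independent copies of $(X,Y)$, where $Y=f(L)$. The minimax risk is
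$$\mathcal R_n(L)=\inf_{\hat g}\sup_{|f|\le1}\mathrm E\|\hat g-g_f\|_2^2 .$$

**Theorem 13.** Let $d\ge2$ and $\theta=d/(d+2)$. Every $\Lambda$-regular process satisfies
$$\sum_{n\ge1}n^{-\theta}\mathcal R_n(L)\lesssim1+\Lambda^{2\theta},$$
and hence $\mathcal R_n(L)=o(n^{-2/(d+2)})$. Conversely, if $\rho$ is nonnegative and nonincreasing with $\sum n^{-\theta}\rho_n\le1$, some $1$-regular process has $\mathcal R_n(L)\gtrsim\rho_n$ for all $n\ge1$.

**Proof.** Write $w_m=w_m(L)_2$. Given orthonormal functions $\psi_1,\dots,\psi_m$, estimate $\langle g_f,\psi_i\rangle$ by the sample mean of $Y\psi_i(X)$. Each estimate is unbiased and has variance at most $1/n$. Therefore $\mathcal R_n\le w_m^2+m/n$.

Choose the least $m\ge1$ with $w_m^2\le m/n$. This gives
$$\mathcal R_n\le\frac2n\big(1+\#\{m\ge1:nw_m^2>m\}\big).$$
Exchanging the order of summation,
$$\sum_nn^{-\theta}\mathcal R_n\lesssim1+\sum_m(w_m^2/m)^\theta .$$
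For $q=2$ we have $r=2\theta$ and $r/d-1=-\theta$. The last sum is thus $S_2((w_m)_m)$, and Proposition 7 applies. The little-$o$ statement follows because $\mathcal R_n$ is nonincreasing.

For the converse, put $n_k=2^{k(d+2)}$ and $a_k=4^k\rho_{n_k}$ for $k\ge0$. Monotonicity gives $\sum a_k\le C_1$. Let $\ell_k=2^{-k-1}$, and take $N_k=\lceil a_k\ell_k^{-d}/(2C_1)\rceil$ cubes of side $\ell_k$. The total volume is at most $\frac12+\sum_k\ell_k^d<1$. Let $L$ be their tent process.

Fix $n_k\le n<n_{k+1}$. We use Assouad's method. Choose independent fair signs $f(Q)$ on the cubes of side $\ell_k$. Set $f=1$ on the other cubes and $f(\xi)=\xi$. Then $Y\in\{\pm1\}$, with conditional mean $f(Q)\phi_Q(x)$ on $Q$.

Two choices of signs that differ only at $Q$ give sample distributions with Kullback–Leibler divergence
$$n\int\phi_Q\log\frac{1+\phi_Q}{1-\phi_Q}\le4n\int\phi_Q^2\le n\ell_k^{d+2}\le1 .$$
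By Pinsker's inequality, these distributions share mass at least $1-2^{-1/2}$. Moreover,
$$\int_Q(\hat g-\phi_Q)^2+\int_Q(\hat g+\phi_Q)^2\ge2\int\phi_Q^2\gtrsim\ell_k^{d+2}.$$
Every estimator therefore has average squared error $\gtrsim\ell_k^{d+2}$ on each such cube. Summing gives $\mathcal R_n\gtrsim N_k\ell_k^{d+2}\gtrsim\rho_{n_k}\ge\rho_n$. $\square$

## 6 Applications

We first return to $L_1$ from Section 1. The map $T(x,U)=U+\mathbf 1_{\{U<x\}}$ has the same conditional laws and is $1$-regular. By Lemma 10, its widths are $\gtrsim1/m$. So Proposition 7 fails for $d=1$. In higher dimensions, imitating $L_1$ has a logarithmic cost, even with extra features.

**Corollary 14.** Let $L$ be $\Lambda$-regular and let $W\subset L^1(K)$ have dimension $h\ge1$. If every $1$-Lipschitz function is within $L^1$ distance $\delta>0$ of $\mathcal T(L)+W$, then
$$\Lambda\ge c\log\frac1{\delta h^{1/d}}-C,$$
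where $c,C>0$ depend only on $d$.

**Proof.** Signed sums of tents on a grid are $1$-Lipschitz. Apply Lemma 10 to them in dimension $m+h$. For $m\ge h$, this gives $w_m(L)_1\ge c_1m^{-1/d}-\delta$. Insert the terms with $h\le m\le(c_1/2\delta)^d$ into Proposition 7. $\square$

**Weaker Regularity.** The gain disappears under a Hölder condition with exponent $0<\alpha<1$. Choose $k\ge0$ with probability proportional to $2^{-k\alpha}$. Run the tent process of all dyadic cubes of side $2^{-k}$, but with $U$ uniform on $[0,2^{-k}]$. The outputs at $x$ and $y$ differ with probability
$$O\Big(\sum_k2^{-k\alpha}\min\{1,2^k|x-y|\}\Big)=O_\alpha(|x-y|^\alpha).$$
Lemma 10 gives widths at least a constant times $m^{-\alpha/d}$, the rate of the full Hölder ball.

Durvasula's other condition, continuous-regularity, asks for bounded densities and continuity of $T$ in probability. It does not force the uniform widths to tend to zero. On $K=[0,1]$, with $U$ uniform on $[0,1]$, take
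$$T(0,U)=U,\qquad T(x,U)=\tfrac12\big(U+x\lfloor U/x\rfloor\big)\quad(x>0).$$
The densities are at most $2$, and $T(\cdot,U)$ is almost surely continuous at each fixed point.

Here $P_{2^{-k}}$ is uniform on the numbers whose $(k+1)$st binary digit is zero. Let $f_k$ be $1$ on that set and $-1$ elsewhere. The tasks $g_{f_k}$ are continuous on $(0,1]$ and satisfy $g_{f_k}(2^{-i})=\mathbf 1_{\{i=k\}}$. Hence the bounded class $\mathcal T(L)$ is not totally bounded, and its widths do not tend to zero. Also, $P_{2^{-k}}$ does not converge to $P_0$ in total variation. This refutes Proposition 10 of Durvasula (2022), though it does not contradict the continuity of individual tasks.

**Widths of Stable Matching.** Consider Durvasula's market with $N$ men and $N$ women, where we allow the feature dimension $d$ to differ from $N$. One man $a$ has feature vector $x\in K$. The noise $R$ consists of all other feature vectors, each absolutely continuous, and all preference functions. Each preference function $p:\mathbb R^d\to\mathbb R$ is continuous and *strict*, meaning that $|\{c\le p\le c+\delta\}|\to0$ as $\delta\to0$ for every $c$. Let $L_a$ be the feature vector of $a$'s partner under deferred acceptance.

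**Theorem 15.** Let $d,N\ge2$, $m\ge1$ and $1\le q\le\infty$. Over all such markets in which $L_a$ is $1$-regular,
$$\sup w_m(L_a)_q\asymp\min\big\{m^{-1/d},\ \sqrt N\,m^{-1/2-1/(2d)}\big\}.$$

**Proof.** *Upper bound.* Piecewise constant approximation gives $O(m^{-1/d})$. For the second term, let $\nu$ be the sum of the laws of the women's features. Then $P_x\le\nu$, so Lemma 4 gives a list of total weight at most $N$. Apply Lemma 6 with $Q=K$ and $\sigma_j^2\le2^{2-j}$. With $3\cdot2^{kd}$ features, the uniform error is $\lesssim\sqrt N\,2^{-k(d+1)/2}$. Now use (2) and let $J\to\infty$. For $m<3$, the first bound suffices.

*The market.* Let $\ell$ be the largest power of two with $\ell^{-d}\ge2m$. Let $N'$ be the largest power of two not exceeding $\min\{N-1,\ell^{1-d}\}$. Partition the dyadic cubes of side $\ell$ into $1/\ell$ slabs. Partition each slab into $N'$ blocks of $B=\ell^{1-d}/N'$ cubes.

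Independently choose a uniform slab, fair signs $h_Q$, and $U$ uniform on $[0,\ell]$. Call $Q$ *active* if it lies in the chosen slab and $h_Q=1$. For $i\le N'$, let $A_i$ be the union of the sets $\{\phi_Q>U\}$ over active cubes in block $i$. For $N'<i<N$, let $A_i=\varnothing$.

Give woman $i\le N'$ a label recording $i$, the chosen slab and the signs in her block. Label each other woman by her index. Assign disjoint boxes outside $K$ to the possible labels, placing the box of woman $N$ farther from the origin than all the others. Draw each woman's feature $F_i$ uniformly from her box. Draw the features $G_1,\dots,G_{N-1}$ of the other men independently and uniformly from another box outside $K$.

Man $a$ and woman $N$ have preference function $-|y|$. For $i<N$, man $i$ has preference function $-|y-F_i|$, and woman $i$ has
$$\operatorname{dist}(y,\mathbb R^d\setminus A_i)-\operatorname{dist}(y,A_i\cup\{G_i\}).$$
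These functions are continuous, have null level sets and tend to $-\infty$. They are therefore strict.

Fix $x$. Almost surely it lies on no $\partial A_i$. If $x\notin A_i$, man $i$ and woman $i$ are mutual first choices, so they are matched. The $A_i$ are disjoint. If $x\in A_i$, the only remaining women are $i$ and $N$. Man $a$ prefers woman $i$, and she ranks him first. Thus $a$ is matched to woman $i$ when $x\in A_i$, and to woman $N$ when $x$ lies in no $A_i$.

His partners at $x$ and $y$ differ only if $U$ lies between $\phi_Q(x)$ and $\phi_Q(y)$ for an active $Q$. This has probability at most
$$\sum_Q\frac\ell2\cdot\frac{|\phi_Q(x)-\phi_Q(y)|}{\ell}\le|x-y|,$$
since at most two terms are nonzero. So $L_a$ is $1$-regular.

*Lower bound.* Fix signs $t_Q$. On the box of a label that records a block, let $f=\operatorname{sign}S$, where $S=\sum_{Q\in\text{block}}t_Qh_Q$ and $\operatorname{sign}0=0$. Elsewhere let $f=0$. For $x\in Q$, with $S$ the sum over the block of $Q$, symmetry gives
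$$g_f(x)=\phi_Q(x)\,\mathrm E[\mathbf 1_{\{h_Q=1\}}\operatorname{sign}S]=t_Q\phi_Q(x)\frac{\mathrm E|S|}{2B}.$$
Khintchine's inequality gives $\mathrm E|S|\gtrsim\sqrt B$. By Lemma 10,
$$w_m(L_a)_q\gtrsim\ell B^{-1/2}\asymp\min\{\ell,\sqrt N\,\ell^{(d+1)/2}\}.$$
Since $\ell\asymp m^{-1/d}$, this proves the theorem. $\square$

Markets of size $N$ can therefore force the Lipschitz rate up to about $N^{d/(d-1)}$ features. Beyond that point, the worst-case error decays with an exponent above $1/2$ in every dimension.

## 7 Conclusion

For $d\ge2$, deriving tasks from one regular process constrains them more than Lipschitz continuity alone. Theorems 12 and 13 identify exactly which lower bounds such a process can force. Theorem 15 gives the worst case for stable matching markets of each size.

Three questions remain. First, our constants depend on $d$, and their optimal growth is not determined here. Second, one may ask for the corresponding criteria when $x\mapsto P_x$ has higher derivatives. Third, our features are built from knowledge of the process. We do not know how many samples of $(X,L)$ are needed to learn features that achieve the same rates.

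## Appendix A. Proof of Lemma 4

Choose a finite measure $\nu$ with $P_z\le\nu$ for all cell centers $z$. Use the given measure if there is one, and $\sum_zP_z$ otherwise. Let $p_z\le1$ be the densities.

For each nonempty union of cells $A$, let $D_A$ be the set of $(s,t)\in\Theta\times(0,\infty)$ for which $\{z:p_z(s)>t\}$ is exactly the set of centers in $A$. Put $\omega_A=\Lambda^{-1}(\nu\otimes dt)(D_A)$. Integrating first in $t$ gives
$$\Lambda\sum_A\omega_A|\mathbf 1_A(z)-\mathbf 1_A(z')|=\int|p_z-p_{z'}|\,d\nu\le2\Lambda|z-z'|$$
and
$$\Lambda\sum_A\omega_A=\int\max_zp_z\,d\nu\le\nu(\Theta).$$

In the same way,
$$g_f(z)=\sum_A\mathbf 1_A(z)\int_{D_A}f(s)\,d\nu(s)\,dt,$$
and the integral over $D_A$ has absolute value at most $\Lambda\omega_A$. So the function that equals $g_f(z)$ on the cell of $z$ belongs to $\Lambda Z$. Since $g_f$ is $2\Lambda$-Lipschitz, it differs from this function by at most $\Lambda2^{-J}$. This proves (2). $\square$

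## Appendix B. Proof of Lemma 6

Since $|\Delta_j\mathbf 1_A|\le1$,
$$\sigma_j^2\le\sum_A\omega_A|\Delta_j\mathbf 1_A|\le\mu .$$
The value $\Delta_j\mathbf 1_A(x)$ is an average of differences $\mathbf 1_A(z)-\mathbf 1_A(z')$ over centers in one cube of side $2^{1-j}\ell(Q)$. The averaging weights do not depend on $A$, so (1) gives $\sigma_j^2\le2^{2-j}\ell(Q)$.

Applying (3) on the subcubes of side $2^{1-j}\ell(Q)$ gives
$$\int_Q|\Delta_j\mathbf 1_A|\le\int_Q|\mathbf 1_A-E_{j-1}\mathbf 1_A|\le2^{1-j}\ell(Q)\operatorname{per}(A,Q).$$
This completes the proof of (6).

For (7), let $g=\sum t_A\omega_A\mathbf 1_{A\cap Q}$, and write it as the finite sum $E_kg+\sum_{j>k}\Delta_jg$. The first term is represented exactly with $2^{kd}$ features.

For $j>k$, define
$$u_jy=\sigma_j^{-1}\sum_Ay_A\sqrt{\omega_A}\,\Delta_j\mathbf 1_A,$$
with value $0$ where $\sigma_j=0$. This function is constant on each of $2^{jd}$ subcubes. By Cauchy–Schwarz, $u_j:\ell_2(\mathcal B)\to\ell_\infty^{2^{jd}}$ has norm at most $1$. Moreover, $\Delta_jg=\sigma_ju_jy$ for $y_A=t_A\sqrt{\omega_A}$, and $\|y\|_2\le\sqrt\mu$.

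Apply Theorem 3 to $u_j$ with dimension $k_j=\lfloor2^{kd}/(j-k)^2\rfloor$, and multiply the resulting subspace by $\sigma_j$. Since $k_j+1\ge2^{kd}/(j-k)^2$, the pointwise error in approximating $\Delta_jg$ is
$$\lesssim\sqrt\mu\,\sigma_j\,2^{-kd/2}(j-k)^{3/2}.$$
Finally, $\sum_{j>k}k_j\le2\cdot2^{kd}$. Taking the sum of these subspaces proves (7). $\square$

## Appendix C. Proof of Lemma 8

For $Q\in\mathcal G_i$, the bound $\beta_Q\le1$ implies $\ell(Q)>2^{-i-1}$, and hence $2^i\ell(Q)\ge1$. Also $\beta_Q\le(2^i\ell(Q))^{-d}$, so
$$H_Q\le h_Q:=2^{-i}(2^i\ell(Q))^{1-d\gamma}.$$

Let $G=\sum_{Q\in\mathcal G_i}h_Q\mathbf 1_Q$. A point lies in at most one cube of each side, and $1-d\gamma\le-1/2$. At each point, $G$ is therefore at most a constant times its largest term. For $q=\infty$ this gives $G\lesssim2^{-i}$, which proves the lemma.

For $d/(d-1)\le q<\infty$, we have $\gamma=1$ and
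$$\|G\|_q^q\lesssim\sum_Qh_Q^q|Q|=2^{-iq-id}\sum_Q(2^i\ell(Q))^{d-(d-1)q}\le2^{-iq}v_i .$$

Let $q'$ and $p$ be the exponents conjugate to $q$ and $2q$, so that $p<q'$. Let $\mathcal M$ be the dyadic maximal operator, which is bounded on $L^{q'/p}$. For $\varphi\ge0$, Hölder's inequality gives
$$\int\varphi\sum_Q|e_Q|\le\sum_Qh_Q|Q|\,\|\varphi\|_{p,Q}\le\int G\,(\mathcal M\varphi^p)^{1/p}\lesssim\|G\|_q\|\varphi\|_{q'}.$$
The lemma follows by duality. $\square$

## Appendix D. Proof of Lemma 10

Let $Q_1,\dots,Q_M$ be the cubes, and let $\dim V\le m$. Consider the polytope of vectors $y\in[-1,1]^M$ satisfying
$$\sum_iy_i\int_{Q_i}v=0\qquad\text{for all }v\in V.$$
It contains $0$ and is cut out by at most $m$ independent equations. So it has an extreme point $y$ with at least $M-m\ge M/2$ coordinates equal to $\pm1$.

Put $h=\sum y_i\mathbf 1_{Q_i}$. Choose signs $t_i$ with $t_iy_i=|y_i|$, and let $g=\sum t_i\psi_i\in Z$. For every $v\in V$,
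$$\frac a2M\ell^d\le\int(g-v)h\le\|g-v\|_q\,(M\ell^d)^{1-1/q}.$$
Dividing gives the stated bound. $\square$
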